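# Direct and Inverse Theorems for Neural Networks on Probability Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network for distribution regression reads its input, a probability measure, through finitely many integrals. We determine which Wasserstein-Lipschitz functionals can be approximated uniformly with few integrals. Up to polynomial factors, the number required is given by a modulus of continuity for the weak topology. The direct theorem holds for ReLU networks. The inverse theorem allows any activations, any weights, exact real arithmetic and any number of integration layers. We also prove that $r$ integration layers are polynomially equivalent to $r$ rounds of statistical queries. It follows that $k$ integration layers are exponentially more efficient than $k-1$ for every $k\ge2$, and that no number of layers removes the curse of dimensionality for two-point functionals. In mean square error these separations disappear, and one integration layer suffices.

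*Keywords*: Distribution regression, neural networks, inverse theorems, statistical queries, depth separation.

## 1 Introduction

In distribution regression, a response depends on a probability measure $\mu$ that is observed through a second-stage sample. Let $\Omega$ be a compact subset of the unit ball $\mathbb B\subset\mathbb R^d$, and let $\mathcal P(\Omega)$ be the set of Borel probability measures on $\Omega$. Shi, Yu and Zhou [17] studied fully connected neural networks (FNNs) of the form $\mu\mapsto H_2(\int H_1\,d\mu)$, where $H_1$ and $H_2$ are ReLU networks. They obtained approximation and learning rates for the functionals
$$\mu\mapsto f\Big(\int_\Omega g(Q(x))\,d\mu(x)\Big),\tag{1.1}$$
with $Q$ a polynomial, $g$ Lipschitz and $f$ Hölder. They also remarked that their constructions rely on integrating at the same place as the target does.

The target (1.1) already has the shape of the network. This leaves two basic questions. Which functionals can be approximated efficiently when no such shape is given? Does it help to integrate more than once? We answer both for uniform approximation, measuring efficiency by the number of integrals.

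**Definition 1.** A *network with $r$ integration layers* is a functional $\Phi(\mu)=H_{r+1}(z_1(\mu),\dots,z_r(\mu))$, where
$$z_t(\mu)=\int_\Omega H_t\big(x,z_1(\mu),\dots,z_{t-1}(\mu)\big)\,d\mu(x)\in\mathbb R^{K_t},\qquad t=1,\dots,r,$$
and $K_t\ge1$. The maps $H_t$ are arbitrary, except that each $x\mapsto H_t(x,z)$ is bounded and Borel. The *number of integrals* is $K=K_1+\dots+K_r$. We call $\Phi$ a *ReLU network* if all the $H_t$ are fully connected ReLU networks.

The FNNs of [17] are the ReLU networks with $r=1$. Definition 1 also covers stacked equivariant Deep Sets layers with mean pooling [21], normalization by the input's mean and variance, and linear attention. In each of these, the hidden state of a point depends only on that point and on earlier integrals. Softmax self-attention is not covered.

The main obstacle to lower bounds is that an exact integral has infinitely many digits. A single one can encode a whole finite multiset, and later layers can zoom in on sets of tiny mass. We show that this extra information does not help uniform approximation. From inexact averages of bounded functions, one can produce the exact integrals that the network would compute on some measure close to $\mu$.

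**Notations.** We write $\mu(\phi)=\int\phi\,d\mu$ and $[t]_0^1=\min\{1,\max\{0,t\}\}$. A *test* is a Borel function $\psi:\Omega\to[-1,1]$. A functional $F$ is *$L$-Lipschitz* if $|F(\mu)-F(\nu)|\le LW_1(\mu,\nu)$. With $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$, this implies
$$|F(\mu)-F(\nu)|\le 2L\,\mathrm{TV}(\mu,\nu).\tag{1.2}$$
The *uniform error* of $\Phi$ is $\sup_{\mu\in\mathcal P(\Omega)}|\Phi(\mu)-F(\mu)|$. The letters $c,C$ denote positive absolute constants that may change from line to line. We use freely that every continuous piecewise linear (CPL) map with finitely many pieces is a ReLU network [4].

## 2 Main Results

### 2.1 Direct and inverse theorems

Let $\mathcal E_K(F)$ be the infimum of the uniform errors of networks with at most $K$ integrals, in any number of layers. Let $\mathcal E_K^{\rm ReLU}(F)\ge\mathcal E_K(F)$ be the same infimum over ReLU networks. We compare both with a quantity that makes no reference to networks.

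**Definition 2.** The *weak modulus of continuity* of $F$ is
$$\omega_N(F)=\sup_{\mu}\ \inf_{\psi_1,\dots,\psi_N}\ \sup_\nu\Big\{|F(\nu)-F(\mu)|:\ \max_{i\le N}|\nu(\psi_i)-\mu(\psi_i)|\le \tfrac1N\Big\},$$
where $\mu,\nu\in\mathcal P(\Omega)$ and the $\psi_i$ are tests, which may depend on $\mu$.

**Theorem 1.** *Let $F$ be $L$-Lipschitz and let $K,N\in\mathbb N$.*

*(a) If $K\ge Cd^6N^{15}$, then $\mathcal E_K^{\rm ReLU}(F)\le\omega_N(F)+L/N$.*

*(b) For all $K$ and $N$,*
$$\omega_N(F)\le 2\,\mathcal E_K(F)+\frac{9L(K+1)}{\sqrt N}.$$

Together, the two parts identify the functionals that escape the curse of dimensionality.

**Corollary 1.** *Let $F_d$ be functionals in dimensions $d=1,2,\dots$, with Lipschitz constants polynomial in $d$. The following are equivalent.*

1. *For every $\epsilon$, some network with $\mathrm{poly}(d,1/\epsilon)$ integrals approximates $F_d$ with uniform error at most $\epsilon$.*
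2. *The same holds for ReLU networks.*
3. *For every $\epsilon$, we have $\omega_N(F_d)\le\epsilon$ for some $N\le\mathrm{poly}(d,1/\epsilon)$.*

### 2.2 Integration layers and statistical queries

To keep track of the number of layers we use Kearns's model [12]. A *statistical query (SQ) algorithm* with $r$ rounds, $N$ queries and tolerance $\tau\le1$ is a deterministic rule that submits $r$ batches of tests and then returns an output. The batch sizes are fixed and sum to $N$. Each batch may depend on the answers to earlier batches. An answer to $\psi$ is *valid* for $\mu$ if it lies within $\tau$ of $\mu(\psi)$. The algorithm *computes $F$ within $\epsilon$* if its output is within $\epsilon$ of $F(\mu)$ for every $\mu$ and all valid answers.

**Theorem 2.** *Let $F$ be $L$-Lipschitz and let $0<\eta<1$.*

*(a) For every network with $r$ integration layers and $K$ integrals, there is an SQ algorithm with $r$ rounds, $N=r(K+1)$ queries and tolerance*
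$$\tau=\frac{\eta^2}{576N^4}$$
*with the following property. For every $\mu$ and all valid answers, it returns $(z_1(\nu),\dots,z_r(\nu))$ for some $\nu\in\mathcal P(\Omega)$ with $\mathrm{TV}(\mu,\nu)\le\eta$. In particular, if the network has uniform error $\epsilon$, then applying $H_{r+1}$ computes $F$ within $\epsilon+2L\eta$.*

*(b) Suppose that an SQ algorithm with $r$ rounds, $N$ queries and tolerance $\tau$ computes $F$ within $\epsilon$. Then there is a ReLU network with $r$ integration layers, uniform error at most $\epsilon+L\eta$, and at most*
$$CdN^4\tau^{-2}\log(2N/\tau)\log(7/\eta)\tag{2.1}$$
*integrals.*

The tolerance in (a) does not depend on $d$ or on the weights, and it is polynomial in the number of layers. Thus every SQ lower bound for a Lipschitz functional is also a lower bound for approximating it.

### 2.3 Approximating nested ridge functionals

The simplest targets in [17] are the ridge functionals $\int g(\xi\cdot x)\,d\mu$. We let the feature vector $\xi$ be determined by earlier ridge functionals.

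Let $d=2b$, $k\ge2$, $kb<2^b$ and $\Omega=[0,d^{-1/2}]^d$. Put $g(t)=1-2\,\mathrm{dist}(t,2\mathbb Z)$. Fix distinct nonzero labels $\ell_{j,i}\in\{0,1\}^b$ for $j\le k$ and $i\le b$. Starting from $a_0=0\in\{0,1\}^b$, define $a_j=(a_{j,i})_{i\le b}$ by
$$s_{j,i}=kb\int_\Omega g\big(\sqrt d\,(a_{j-1},\ell_{j,i})\cdot x\big)\,d\mu(x),\qquad a_{j,i}=\mathbf 1\{s_{j,i}>0\},$$
and set
$$F_k(\mu)=a_{k,1}\min_{j,i}\,[\,2|s_{j,i}|-1\,]_0^1 .$$

**Theorem 3.** *The functional $F_k$ is $2kd^2$-Lipschitz. It is computed exactly by a ReLU network with $k$ integration layers, $kb$ integrals and $O(kd^2)$ neurons. Every network with fewer than $k$ integration layers and uniform error at most $1/3$ satisfies*
$$K\ge\frac{2^{d/18}}{40k^2d}.$$

One layer with $kb\,2^{d/2}$ integrals can evaluate all the ridge functionals that might occur. So the exponent has the right order in $d$ whenever $k$ is polynomial in $d$.

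### 2.4 Rates of approximating functionals with two-point features

Next let the polynomial in (1.1) depend on two points. Take $\Omega=\mathbb B$ and, for a $1$-Lipschitz function $g$ on $[-1,1]$, put
$$F_g(\mu)=\iint g(x\cdot y)\,d\mu(x)\,d\mu(y).$$
This functional is $2$-Lipschitz.

**Theorem 4.** *Let $d\ge28$, $0<\epsilon<1$ and $\Gamma=\big(1+\frac1{d\epsilon}\big)^d$.*

*(a) Every $F_g$ is approximated with uniform error at most $\epsilon$ by a ReLU network with one integration layer and at most $Cd\,\Gamma^C$ integrals.*

*(b) For some $g$, every network with uniform error at most $\epsilon$ has at least $c\,\Gamma^c$ integrals, whatever its number of layers.*

For $d\ge1/\epsilon$ the cost is exponential in $1/\epsilon$, and for $\epsilon=1/d$ it is exponential in $d$.

### 2.5 Distribution regression with one integration layer

In regression, $\mu$ is seen through $n$ independent points, and the error is measured in $L^2(\rho)$ for a meta distribution $\rho$ on $\mathcal P(\Omega)$. Call $F$ *$(n,\epsilon)$-estimable* if there is a Borel map $T:\Omega^n\to\mathbb R$ with $\int|T-F(\mu)|^2\,d\mu^{\otimes n}\le\epsilon^2$ for every $\mu$.

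**Theorem 5.** *Let $F$ be $L$-Lipschitz and let $0<\eta<1$.*

*(a) If a network with $K$ integrals has uniform error $\epsilon$, then $F$ is $(n,\epsilon+4L\eta)$-estimable for some $n\le(2K/\eta)^C$.*

*(b) If $F$ is $(n,\epsilon)$-estimable, then for every $\rho$ there is a ReLU network with one integration layer, at most $(2dn/\eta)^C$ integrals, and $L^2(\rho)$ error at most $\epsilon+4L\eta$.*

Part (a) bounds the second-stage sample size needed to evaluate $F$, with no assumption on the weights. By (b), the FNN of [17] then matches any number of integration layers in mean square, at polynomial cost. This applies to $F_k$. It also applies to $F_g$, which is estimable by averaging over disjoint pairs of points. Hence the uniform norm in Theorems 3 and 4 cannot be replaced by any single $L^2(\rho)$ norm.

## 3 Related work and discussion

Direct theorems for networks on measures are known for the composite functionals of [17], for the variation spaces of Zweig and Bruna [22], and for Barron functionals approximated by Transformers [13]. These give sufficient conditions for efficient approximation. We know of no earlier condition that is also necessary when the weights are unrestricted.

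Most lower bounds concern sets of a fixed size. The latent dimension needed for universality is bounded below in [19, 18]. Zweig and Bruna [23] separated pairwise pooling from single pooling exponentially, for analytic activations. They conjectured that analyticity is unnecessary, and they expected equivariant layers to add little. For a fixed set size, polynomial width turns out to suffice once analyticity is dropped [20].

For a ReLU network, our uniform error is the worst error over finite sets of all sizes. In that setting, Theorem 4 gives a pairwise separation for any number of equivariant layers, and Theorem 3 shows that such layers can help exponentially on other targets. Communication arguments give lower bounds under bounded precision [15] or noisy summation [5]. Theorem 2 shows that, for uniform approximation of Lipschitz functionals on measures, polynomially small noise in the integrals costs no generality.

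Feldman [7] characterized SQ complexity through decision problems relative to a reference distribution. Definition 2 is a version of his covers, adapted to functionals. The multiplicative weights step in Theorem 1(a) comes from [7, 8]. Lemma 5 combines randomly shifted rounding, as in [9], with the seed reduction of Newman [14]. The SQ bounds in Theorems 3 and 4 are second-moment arguments in the tradition of [12, 6], and $F_k$ iterates the idea of the masked parity problem [11]. Theorem 5(b) adapts precision sampling from the streaming literature [3, 10]. Abbe et al. [1] showed a related effect, that precise averages let randomized learners extract samples.

The new step is the passage from exact integrals to statistical queries, in Lemma 3 and Theorem 2(a). The closest result we know is that almost $k$-wise independent distributions are close to $k$-wise independent ones [2]. Lemma 3 proves a statement of this kind for every measure and every finite-dimensional function space. It uses the maximal atomic masses familiar from the truncated moment problem [16]. Theorem 2(a) does the same online, for an unknown measure, without a loss exponential in $r$.

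Our lower bounds on the number of integrals also bound the number of neurons. The general upper bounds count integrals only. This is natural, since $\mu(G)$ needs one integral even when $G$ is hard to approximate. We have not optimized the exponents, and we make no claim about training.

## 4 Proof of Main Results

### 4.1 Proof of Theorem 1

In the next three lemmas, $E$ is a linear space of bounded Borel functions on $\Omega$, with $1\in E$ and $\dim E\le D$. The first lemma is standard and is proved in the appendix.

**Lemma 1.** *For every nonempty $S\subset\Omega$ there are distinct points $x_1,\dots,x_m\in S$ with $m\le D$, functions $u_1,\dots,u_m\in E$, and a Borel set $G\supset S$, such that on $G$*
$$|u_i|\le2\qquad\text{and}\qquad \phi=\sum_i\phi(x_i)u_i\quad\text{for all }\phi\in E.$$

We call $(x_i,u_i)$ an *interpolation system* for $(E,S)$.

We also need the Richter–Tchakaloff theorem [16, Theorem 1.24]. It states that a finite positive measure on a Borel set $A$ has the same integrals on $E$ as some positive measure with at most $D$ atoms, all lying in $A$.

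**Lemma 2.** *Let $\mathcal V\subset\mathcal P(\Omega)$ be nonempty, and suppose that membership in $\mathcal V$ depends only on the integrals of functions in $E$. Let $0<\kappa<1/D$ and*
$$S=\{x:\ \sigma(\{x\})\ge\kappa\text{ for some }\sigma\in\mathcal V\}.$$
*Then $\sigma(A)\le\kappa D$ for every $\sigma\in\mathcal V$ and every Borel set $A$ disjoint from $S$. In particular, $S$ is nonempty.*

*Proof.* Replace $\sigma|_A$ by at most $D$ atoms in $A$ with the same integrals on $E$. The resulting measure belongs to $\mathcal V$, so each of these atoms has mass less than $\kappa$. Their total mass is $\sigma(A)$. ∎

**Lemma 3.** *Let $\mu\in\mathcal P(\Omega)$, $0<\eta<1$ and $\tau=\eta^2/(18D^2)$. There are at most $D$ tests $\psi_i$ with the following property. If $\nu\in\mathcal P(\Omega)$ satisfies $|\nu(\psi_i)-\mu(\psi_i)|\le\tau$ for all $i$, then some $\nu'\in\mathcal P(\Omega)$ with $\mathrm{TV}(\nu,\nu')\le\eta$ agrees exactly with $\mu$ on $E$.*

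*Proof.* Put $\gamma=\eta/3$ and $\kappa=\eta/(3D)$. Let $\mathcal V$ be the convex set of probability measures that agree with $\mu$ on $E$, and let $S$ be as in Lemma 2. Take $x_i,u_i,G$ from Lemma 1 and set $\psi_i=\frac12u_i\mathbf 1_G$. Lemma 2 gives $\mu(G)\ge1-\eta/3$.

For each $i$, choose a member of $\mathcal V$ with mass at least $\kappa$ at $x_i$. Their average $\sigma$ lies in $\mathcal V$ and has mass at least $\kappa/D$ at every $x_i$. Define
$$\nu'=(1-\gamma)\Big(\nu|_G+\mu|_{\Omega\setminus G}+2\sum_i(\mu-\nu)(\psi_i)\,\delta_{x_i}\Big)+\gamma\sigma .$$
For $\phi\in E$ we have $2\sum_i(\mu-\nu)(\psi_i)\phi(x_i)=(\mu-\nu)(\phi\mathbf 1_G)$. Hence $\nu'$ agrees with $\mu$ on $E$, and in particular it has total mass one.

Since $2\tau=\gamma\kappa/D$, the atoms of $\gamma\sigma$ absorb the negative terms. Thus $\nu'\ge(1-\gamma)\nu|_G\ge0$. Taking $\phi=1$ gives $\nu(G)\ge\mu(G)-2D\tau\ge1-2\eta/3$. So $\nu$ and $\nu'$ dominate a common measure of mass at least $1-\eta$. ∎

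*Proof of Theorem 1(b).* Put $D=K+1$ and $\eta=\sqrt{18}\,D/\sqrt N$. Since $2\sqrt{18}<9$, it suffices to show that $\omega_N(F)\le2\epsilon+2L\eta$ whenever a network $\Phi$ with at most $K$ integrals has uniform error $\epsilon$. By (1.2) we may assume $\eta<1$, and then $D\le N$.

Fix $\mu$. Let $E$ be spanned by $1$ and the components of the maps $H_t(\cdot,z_1(\mu),\dots,z_{t-1}(\mu))$ for $t\le r$. Take the tests of Lemma 3, whose tolerance is $1/N$. Suppose that $\nu$ matches $\mu$ on these tests within $1/N$, and let $\nu'$ be given by the lemma. Induction on $t$ gives $z_t(\nu')=z_t(\mu)$, so $\Phi(\nu')=\Phi(\mu)$. Therefore $|F(\nu')-F(\mu)|\le2\epsilon$, while $|F(\nu)-F(\nu')|\le2L\eta$. ∎

The direct theorem uses a discretization, whose proof is also in the appendix.

**Lemma 4.** *For $0<\eta\le1$ there are a set $X\subset\Omega$ of $M\le(7/\eta)^d$ points and CPL functions $\theta_a\ge0$, $a\in X$, such that $\sum_a\theta_a=1$ on $\Omega$ and $\theta_a(x)=0$ when $\|x-a\|_2\ge\eta$.*

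Put $\bar\mu=\sum_a\mu(\theta_a)\delta_a$ and $\bar\psi=\sum_a\psi(a)\theta_a$. Then $W_1(\mu,\bar\mu)\le\eta$ and $\bar\mu(\psi)=\mu(\bar\psi)$.

An SQ algorithm can depend discontinuously on its answers, whereas a ReLU network cannot. The next lemma removes this difficulty.

**Lemma 5.** *Let $F$ be $L$-Lipschitz and let $X$ be as in Lemma 4. Suppose that an SQ algorithm with $r$ rounds, $N$ queries and tolerance $\tau$ computes $F$ within $\epsilon$ on $\mathcal P(X)$. Then some ReLU network with $r$ integration layers and at most (2.1) integrals has uniform error at most $\epsilon+L\eta$ on $\mathcal P(\Omega)$.*

*Proof.* Put $h=\tau/(8N)$. A *seed* is a vector $s\in\{0,\dots,8N-1\}^N$. The *run* with seed $s$ on $p\in\mathcal P(X)$ answers the $i$-th query $\psi_i$ by rounding $p(\psi_i)$ down to the grid $s_ih+\tau\mathbb Z$. These answers are valid. The *margin* of the run is the least distance from any $p(\psi_i)$ to its grid.

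*Step 1: a short list of seeds.* Fix $p$ and draw $s$ uniformly. The query $\psi_i$ is determined by $s_1,\dots,s_{i-1}$. At most four values of $s_i$ put a grid point at distance less than $2h$ from $p(\psi_i)$. So the margin is at least $2h$ with probability at least $1/2$.

All answers lie in $h\mathbb Z\cap[-2,1]$. Hence at most $Q=N(4/h)^N$ distinct tests occur in all runs together. Put $n=\lceil2h^{-2}\log(4Q)\rceil$. By Hoeffding's inequality, every $p$ is matched within $h$, on all these tests, by some empirical measure $p'$ of $n$ points of $X$.

There are at most $M^n$ such empirical measures. By a union bound, some list of $R=1+\lceil n\log_2M\rceil$ seeds contains, for every $p'$, a seed with margin at least $2h$. With that seed, $p$ has the same run as $p'$, with margin at least $h$. The number $RN$ is bounded by (2.1).

*Step 2: the network.* We use one copy of the following construction for each seed in the list. A *path* $v$ is a sequence of answers $v_i\in(s_ih+\tau\mathbb Z)\cap[-2,1]$. For a real vector $y$ of the same length, put
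$$m_v(y)=\min_i\min\{y_i-v_i,\ v_i+\tau-y_i\},\qquad \beta_v(y)=[2m_v(y)/h]_0^1,$$
with $\beta_v=1$ for the empty path. At most one path of each length has $m_v(y)>0$.

Suppose that query $i$ belongs to round $t$, and let $y$ be the integrals of this copy from earlier rounds. Let $\psi_{v,i}$ be the query asked after the answers $v$ to those rounds. Layer $t$ computes $y_i$ by integrating the CPL function
$$\sum_v\max\big\{-\beta_v(y),\ \min\{\beta_v(y),\ \bar\psi_{v,i}(x)\}\big\}.$$
This function equals $\bar\psi_{v,i}(x)$ when $m_v(y)\ge h/2$. Induction on the rounds now gives two facts. First, a complete path with $m_v(y)\ge h/2$ is the run on $\bar\mu$. Second, if the run $v$ on $\bar\mu$ has margin at least $h$, then $m_v(y)\ge h$.

Let $o_v$ be the output of the algorithm on a complete path $v$, clipped to $[\min F,\max F]$. The network returns the maximum, over all copies and complete paths, of
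$$o_v-2L\,[\,2-2m_v(y)/h\,]_0^1 .$$
A term with $m_v(y)<h/2$ is at most $\min F$, by (1.2). Every other term is at most $F(\bar\mu)+\epsilon$, by the first fact. By Step 1 and the second fact, some term is at least $F(\bar\mu)-\epsilon$. Finally, $|F(\bar\mu)-F(\mu)|\le L\eta$. ∎

*Proof of Theorem 1(a).* Let $\epsilon>\omega_N(F)$, and take $X$ with $\eta=1/N$. For each $q\in\mathcal P(X)$, fix $N$ tests for which the inner supremum in Definition 2, at the point $q$, is at most $\epsilon$.

We compute $F$ on $\mathcal P(X)$ with tolerance $1/(4N)$. Let $p$ be the input, and start from the uniform measure $q$. In each round, ask the tests attached to $q$. If every answer is within $3/(4N)$ of the corresponding $q(\psi)$, return $F(q)$, which is within $\epsilon$ of $F(p)$.

Otherwise the answers identify a test $\psi$, possibly after a change of sign, with $p(\psi)-q(\psi)>\beta:=1/(2N)$. Replace $q$ by $e^{\beta\psi}q/q(e^{\beta\psi})$. By Hoeffding's lemma, $\mathrm{KL}(p\|q)$ decreases by
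$$\beta p(\psi)-\log q(e^{\beta\psi})\ge\beta^2-\beta^2/2=1/(8N^2).$$
It is initially at most $\log M$, so $1+\lfloor8N^2\log M\rfloor$ rounds suffice. They contain at most $9dN^3\log(7N)$ queries. Lemma 5 gives a ReLU network with at most $Cd^6N^{15}$ integrals and uniform error at most $\epsilon+L/N$. ∎

### 4.2 Proof of Theorem 2

Part (b) follows from Lemma 5. For (a), the algorithm must commit to exact integrals before it sees the later integrands. It does so by replacing a small part of $\mu$ in each round with a known measure. The known part is then reweighted to keep all earlier commitments exact.

Put $D=K+1$, so that $N=rD$, and set
$$\gamma=\frac\eta{3r},\qquad \kappa=\frac\eta{3N},\qquad B=\frac{2D}{\gamma\kappa}=\frac{18N^2}{\eta^2},\qquad \delta=\frac1{2NB}=\frac{\eta^2}{36N^3}.$$
These values satisfy
$$8\tau/\delta\le\frac1{2r},\qquad \delta DB=\frac1{2r}.\tag{4.1}$$

*Step 1: the queries.* Let $G_0=\Omega$. At the start of round $t$, the algorithm has fixed vectors $z_1,\dots,z_{t-1}$ and a nonempty Borel set $G_{t-1}$. Let $E_t$ be spanned by $1$ and the components of $H_s(\cdot,z_1,\dots,z_{s-1})$ for $s\le t$. These spaces increase with $t$ and have dimension at most $D$.

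Choose an interpolation system $(x_i,u_i)$ for $(E_t,G_{t-1})$, and let $\alpha_t$ be the counting measure on its points. Ask the tests $\frac12u_i\mathbf 1_{G_{t-1}}$, padded with zeros to $D$ queries.

Let $\mathcal V_t$ consist of the $\sigma\in\mathcal P(\Omega)$ for which $\sigma(\psi)$ is at distance strictly less than $2\tau$ from the answer to $\psi$, for every query so far. The sets $\mathcal V_t$ are convex, decrease with $t$, and contain $\mu$. The interpolation formula gives
$$|(\sigma-\sigma')(\phi\mathbf 1_{G_{t-1}})|\le8\tau\,\alpha_t(|\phi|)\qquad(\sigma,\sigma'\in\mathcal V_t,\ \phi\in E_t).\tag{4.2}$$

Define
$$G_t=\{x:\ \sigma(\{x\})\ge\kappa\text{ for some }\sigma\in\mathcal V_t\}\subset G_{t-1}.$$
This set is Borel. Indeed, let $\Psi$ be the vector of all queries so far. Then $x\in G_t$ exactly when $\kappa\Psi(x)+(1-\kappa)\sigma'(\Psi)$ lies in a fixed open box for some $\sigma'\in\mathcal P(\Omega)$. So $G_t$ is the preimage under $\Psi$ of a union of open sets.

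The queries span a space of dimension at most $N$. This space contains $1$, because the queries of the first round span $E_1$. Lemma 2 therefore gives
$$\mu(G_t)\ge1-\kappa N=1-\eta/3.\tag{4.3}$$

*Step 2: the known measure.* Let $y_1,\dots,y_m$ be the points of an interpolation system for $(E_t,G_t)$. By averaging, as in Lemma 3, choose $\sigma_t\in\mathcal V_t$ with mass at least $\kappa/D$ at every $y_i$. Starting from $w_0=1$ and $\pi_0=0$, put
$$w_t=(1-t\gamma)\mathbf 1_{G_{t-1}},\qquad \pi_t=\pi_{t-1}+(w_{t-1}-w_t)\sigma_t+\delta\alpha_t,\qquad \lambda_t=\pi_t+w_t\sigma_t .$$
All these objects are determined by the answers in the first $t$ rounds.

Since $w_{t-1}-w_t\ge\gamma\mathbf 1_{G_{t-1}}$, the measures $\pi_t$ are positive and increase with $t$. Moreover $\pi_t\ge\delta\alpha_t$ and $\pi_t(\{y_i\})\ge\gamma\kappa/D$. Consequently
$$\sup_{G_t}|\phi|\le2\sum_i|\phi(y_i)|\le B\,\pi_t(|\phi|)\qquad(\phi\in E_t).\tag{4.4}$$
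The constant $B$ is the same in every round. This is what prevents a loss exponential in $r$.

*Step 3: exact corrections.* For the analysis only, put $\sigma_{r+1}=\mu$, $\alpha_{r+1}=0$ and $\lambda_{r+1}=\pi_r+w_r\mu$. For $1\le t\le r$, the definitions give
$$\lambda_{t+1}-\lambda_t=w_t(\sigma_{t+1}-\sigma_t)+\delta\alpha_{t+1}.$$
Both $\sigma_t$ and $\sigma_{t+1}$ belong to $\mathcal V_t$, and $\alpha_{t+1}$ consists of at most $D$ unit atoms in $G_t$. By (4.2), (4.4) and (4.1),
$$|(\lambda_{t+1}-\lambda_t)(\phi)|\le\Big(\frac{8\tau}\delta+\delta DB\Big)\pi_t(|\phi|)\le\frac1r\,\pi_t(|\phi|)\qquad(\phi\in E_t).$$
The Hahn–Banach theorem in $L^1(\pi_t)$ gives a Borel function $h_t$ with $|h_t|\le1/r$ such that $(\lambda_{t+1}-\lambda_t)(\phi)=\pi_t(h_t\phi)$ for all $\phi\in E_t$. Define
$$\nu_t=\lambda_t-\sum_{s<t}h_s\pi_s,\qquad 1\le t\le r+1 .$$
Then $\nu_{t+1}$ agrees with $\nu_t$ on $E_t$. Since the spaces increase, $\nu_{r+1}$ also agrees with $\nu_t$ on $E_t$. In particular, all the $\nu_t$ have the total mass $Z$ of $\nu_1=\sigma_1+\delta\alpha_1$, and $1\le Z\le1+\eta/3$.

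For $t\le r$, the measure $\nu_t$ uses only the answers in the first $t$ rounds. The algorithm ends round $t$ by fixing
$$z_t=Z^{-1}\int H_t(x,z_1,\dots,z_{t-1})\,d\nu_t(x).$$

*Step 4: the nearby measure.* Since $\pi_s\le\pi_r$ and $|h_s|\le1/r$,
$$\nu_{r+1}=w_r\mu+\pi_r-\sum_{s\le r}h_s\pi_s\ \ge\ w_r\mu .$$
So $\nu=\nu_{r+1}/Z$ is a probability measure. It agrees with $\nu_t/Z$ on $E_t$, and induction gives $z_t(\nu)=z_t$ for all $t$.

Both $\mu$ and $\nu$ dominate $w_r\mu/Z$. By (4.3), this measure has mass at least $(1-\eta/3)^2/(1+\eta/3)\ge1-\eta$. Hence $\mathrm{TV}(\mu,\nu)\le\eta$. The last assertion of (a) follows from (1.2). ∎

### 4.3 Proof of Theorem 3

*Lipschitz bound.* Put $\Delta=kd^2W_1(\mu,\nu)$. Each function $g(\sqrt d\,\xi\cdot x)$ with $\xi\in\{0,1\}^d$ is $2d$-Lipschitz. So if $\mu$ and $\nu$ give the same $a_{j-1}$, their values of $s_{j,i}$ differ by at most $\Delta$.

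If all bits agree, it follows that $|F_k(\mu)-F_k(\nu)|\le2\Delta$. Otherwise take a differing bit $a_{j,i}$ with $j$ minimal. The two values of $s_{j,i}$ lie on opposite sides of zero, so both have modulus at most $\Delta$. Both values of $F_k$ then lie in $[0,2\Delta]$.

*Exact representation.* Replace each bit by $\tilde a_{j,i}=[s_{j,i}+\frac12]_0^1$. Replace each product of a bit with $\sqrt d\,x_l\in[0,1]$ by the minimum of the two factors, and do the same with the final product. The two computations coincide up to and including the first layer in which some $|s_{j,i}|<1/2$. If there is such a layer, both outputs are zero. Since $g$ has $d$ linear pieces on $[0,d]$, each of the $kb$ integrands needs $O(d)$ neurons.

*Lower bound.* Apply Theorem 2(a) with $\eta=1/(32kd^2)$. We obtain an SQ algorithm with $r<k$ rounds and $N\le2kK$ queries that computes $F_k$ within $1/3+1/8<1/2$.

Let $U$ be uniform on $d^{-1/2}\{0,1\}^d$. Draw $a_1,\dots,a_k$ independently and uniformly from $\{0,1\}^b$. On the support of $U$, the functions $\chi_{j,i}(x)=g(\sqrt d\,(a_{j-1},\ell_{j,i})\cdot x)$ are distinct nonconstant Walsh characters. Hence
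$$\mu_t=\Big(1+\frac1{kb}\sum_{j\le t}\sum_{i\le b}(2a_{j,i}-1)\chi_{j,i}\Big)U$$
is a probability measure. By orthogonality and induction on $j$, the input $\mu_k$ gives $s_{j,i}=2a_{j,i}-1$. Thus $F_k(\mu_k)=a_{k,1}$.

Answer each query $\psi$ in round $t$ by $\mu_t(\psi)$. Such a query depends only on $a_1,\dots,a_{t-1}$. By the Cauchy–Schwarz inequality,
$$|\mu_k(\psi)-\mu_t(\psi)|^2\le e(\psi):=\frac1{kb}\sum_{j>t}\sum_{i\le b}U(\psi\chi_{j,i})^2 .$$
For $j>t$, the vector $a_{j-1}$ is uniform and independent of $\psi$. Bessel's inequality therefore gives $\mathbb E\,e(\psi)\le2^{-b}$.

The numbers $e(\psi)$ and the output of the algorithm do not depend on $a_k$. Suppose that $N2^{-b}\le\tau^2$. Then we can fix $a_1,\dots,a_{k-1}$ so that $\sum_\psi e(\psi)\le\tau^2$, and the same answers are valid for $\mu_k$ whatever $a_k$ is. One output would be at distance less than $1/2$ from both $0$ and $1$, which is impossible.

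Hence $N>2^b\tau^2$, that is, $N^9>2^b\eta^4/576^2$. This gives $N\ge2^{d/18}/(20kd)$, and the bound on $K$ follows. ∎

### 4.4 Proof of Theorem 4

*Proof of (a).* We may assume $g(0)=0$. It suffices to find continuous maps $\phi,\phi':\mathbb B\to\mathbb R^K$, with $K\le Cd\,\Gamma^C$, such that
$$|g(x\cdot y)-\phi(x)\cdot\phi'(y)|\le4\epsilon/5 .$$
Then $\mu(\phi)\cdot\mu(\phi')$ approximates $F_g(\mu)$, and the remaining $\epsilon/5$ covers CPL approximation of the features and of the product.

Jackson's theorem gives a polynomial $P(t)=\sum_jP_jt^j$ of degree $q\le C/\epsilon$ within $\epsilon/5$ of $g$. Expanding $P(x\cdot y)$ in the monomials of $x$ gives $K=\binom{q+d}d\le(e(1+q/d))^d$. This is at most $\Gamma^C$ when $d\epsilon\le1$.

Now suppose $d\epsilon>1$. Expanding $P$ in Chebyshev polynomials shows that $\sum_j|P_j|\le A:=2\cdot3^{q+1}$. The value $P(x\cdot y)$ is the inner product of $(|P_j|^{1/2}x^{\otimes j})_j$ and $(\mathrm{sgn}(P_j)|P_j|^{1/2}y^{\otimes j})_j$, which have squared norms at most $A$.

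Take $X$ from Lemma 4 with $\eta=\epsilon/5$. By the Johnson–Lindenstrauss lemma, a linear map into dimension $K\le CA^2\epsilon^{-2}\log(2M)$ preserves these inner products within $\epsilon/5$ for all $x,y\in X$. Extend the two resulting feature maps to $\mathbb B$ with the weights $\theta_a$. This adds an error of at most $2\eta$. Finally $K\le Cd\,e^{C/\epsilon}$, and $e^{1/\epsilon}\le\Gamma^2$ in this range. ∎

*Proof of (b).* Put $u=1/(120\epsilon)$. Let $p$ be a prime and $h$ an integer with $14\le h\le d/2$ and $ph\le u$. Identify $v\in\mathbb F_p^{2h}=\{0,\dots,p-1\}^{2h}$ with the point $v/(p\sqrt{2h})$ of $\mathbb B$. Take
$$g(t)=\frac{\cos(4\pi ph\,t)}{4\pi ph},$$
so that the kernel at $(v,w)$ equals $\cos(2\pi\,v\cdot w/p)/(4\pi ph)$.

Let $U$ be uniform on $\mathbb F_p^{2h}$. For an $h$-dimensional subspace $V$, let $U_V$ be uniform on $V$, and put $\mu_V=\frac12(U_V+U_{V^\perp})$. The mean of the cosine over a product $V_1\times V_2$ of subspaces is the fraction of $V_1$ that lies in $V_2^\perp$. Therefore
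$$F_g(\mu_V)-F_g(U)\ge\frac{1/2-p^{-2h}}{4\pi ph}\ge\frac1{30ph}.$$

Draw $V$ uniformly, and then draw $v,w$ independently from $U_V$. They are linearly dependent with probability at most $2p^{1-h}$. Otherwise they form a uniformly distributed linearly independent pair. The same two statements hold under $U\otimes U$, so the two laws differ by at most $2p^{1-h}$ in total variation. Applying this to $(\psi(v)-U(\psi))(\psi(w)-U(\psi))$ gives, for every test $\psi$,
$$\mathbb E\,|U_V(\psi)-U(\psi)|^2\le16p^{1-h}.$$
The same bound holds for $U_{V^\perp}$, and hence for $\mu_V$.

Let $N=\lfloor(p^{h-1}/17)^{1/3}\rfloor$. By Chebyshev's inequality and a union bound, for any $N$ tests some $\mu_V$ matches $U$ within $1/N$ on all of them. Thus $\omega_N(F_g)\ge1/(30ph)$. Since $2\epsilon\le1/(60ph)$, Theorem 1(b) yields $K+1\ge\sqrt N/(1080ph)$. Therefore
$$K\ge c\,p^{(h-7)/6}/h\ge c\,p^{h/24}.$$

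It remains to choose $p$ and $h$. If $u\ge d$, take $h=\lfloor d/2\rfloor$ and, by Bertrand's postulate, a prime $p\in(u/(2h),u/h]$. If $28\le u<d$, take $p=2$ and $h=\lfloor u/2\rfloor$. In both cases $h\log p\ge\frac d6\log(1+u/d)\ge c\log\Gamma$. If $u<28$, then $\Gamma\le e^{1/\epsilon}$ is bounded and the claim is trivial. ∎

### 4.5 Proof of Theorem 5

*Proof of (a).* Run the algorithm of Theorem 2(a), using $\lceil8\tau^{-2}\log(2N/\eta^2)\rceil$ fresh sample points in each round. Answer each query by its empirical mean, rounded to the nearest multiple of $\tau$. Only finitely many runs can occur, so the output is a Borel function of the sample.

By Hoeffding's inequality, all answers are valid with probability at least $1-\eta^2$. After clipping to $[\min F,\max F]$, the error is at most $\epsilon+2L\eta$ on that event and at most $2L$ otherwise. So the root mean square error is at most $\epsilon+4L\eta$. Since $r\le K$, the sample size is at most $(2K/\eta)^C$. ∎

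*Proof of (b).* Clip $T$ to $[\min F,\max F]$, and take $X$ and $\theta_a$ from Lemma 4. Put $\zeta=\eta^2/(4n)$ and $\Lambda=1+\log(M/\zeta)$. We first show that one random integration layer can produce a sample from $\bar\mu$.

Let $e_a$, $a\in X$, be independent standard exponential variables, and put $y_a=\mu(\theta_a)/e_a$. The index of the largest $y_a$ has law $\bar\mu$. The smallest $1/y_a$ is standard exponential. Given its index, the gap to the second smallest is exponential with rate at most one, or infinite. Outside probability $2\zeta$, the smallest is at most $1/\zeta$ and the gap is at least $\zeta$. In that case the largest $y_a$ exceeds all the others by at least $\zeta^3/2$.

Also $\mathbb P(\min_ae_a<\zeta/M)\le\zeta$ and $\mathbb E[e_a^{-1}\mathbf 1\{e_a\ge\zeta/M\}]\le\Lambda$. By Markov's inequality, $\sum_ay_a\le\Lambda/\zeta$ outside a further probability $2\zeta$.

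Normalized random sign vectors provide unit vectors $v_a\in\mathbb R^J$, with $J\le C\Lambda^3\zeta^{-8}$, such that $|v_a\cdot v_{a'}|\le\zeta^4/(5\Lambda)$ for $a\ne a'$. The vector
$$Y=\sum_ay_av_a=\int\sum_a\frac{\theta_a(x)}{e_a}\,v_a\,d\mu(x)$$
consists of $J$ integrals of CPL functions. On the events above, $|v_a\cdot Y-y_a|\le\zeta^3/5$ for every $a$. So the index that maximizes $v_a\cdot Y$ is the index of the largest $y_a$.

Use $n$ independent copies, and apply $T$ to the $n$ decoded points, breaking ties in a fixed order. Outside probability $4n\zeta=\eta^2$, these points coincide with an independent sample from $\bar\mu$. For every $\mu$, the root mean square distance of the output from $F(\mu)$ is therefore at most $\epsilon+3L\eta$.

By Fubini's theorem, some fixed choice of the exponential variables achieves this bound in $L^2(\rho)$. The output is then a bounded Borel function of $nJ\le(2dn/\eta)^C$ integrals. Approximate it by a CPL function, within $L\eta$ in $L^2$ of the law of these integrals. ∎

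## Appendix

*Proof of Lemma 1.* Choose $\phi_1,\dots,\phi_m\in E$ whose restrictions form a basis of $E|_S$. The function $\det(\phi_j(x_i))$ is bounded on $S^m$ and is not identically zero. Choose points at which its modulus is at least half of its supremum.

Let $u_i(x)$ be the determinant with $x_i$ replaced by $x$, divided by the chosen determinant. Then $u_i\in E$, and $|u_i|\le2$ on $S$. Cramer's rule gives the interpolation formula on $S$. Let $G$ be the set of all points where the bounds and the formula hold. It is Borel, because the formula need only be checked on a basis of $E$. ∎

*Proof of Lemma 4.* Let $X=\{a_1,\dots,a_M\}$ be a maximal $\eta/3$-separated subset of $\Omega$. Comparing volumes gives $M\le(1+6/\eta)^d\le(7/\eta)^d$.

Choose a maximum $\ell$ of finitely many linear forms with $\frac23\|x\|_2\le\ell(x)\le\|x\|_2$, and put $\chi_j(x)=[2-3\ell(x-a_j)/\eta]_0^1$. This function equals one within distance $\eta/3$ of $a_j$, and it vanishes at distance $\eta$ or more. The functions $\theta_{a_j}=\max_{i\le j}\chi_i-\max_{i<j}\chi_i$, with the empty maximum equal to zero, have the required properties. ∎

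## References

1. Abbe, E., Kamath, P., Malach, E., Sandon, C., and Srebro, N. On the power of differentiable learning versus PAC and SQ learning. *NeurIPS* (2021).
2. Alon, N., Goldreich, O., and Mansour, Y. Almost $k$-wise independence versus $k$-wise independence. *Information Processing Letters 88* (2003), 107–110.
3. Andoni, A., Krauthgamer, R., and Onak, K. Streaming algorithms via precision sampling. *FOCS* (2011).
4. Arora, R., Basu, A., Mianjy, P., and Mukherjee, A. Understanding deep neural networks with rectified linear units. *ICLR* (2018).
5. Bhattacharyya, D. The cost of symmetry: Universality and hardness for permutation-invariant neural networks. arXiv:2612.30403.
6. Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., and Rudich, S. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC* (1994).
7. Feldman, V. A general characterization of the statistical query complexity. *COLT* (2017).
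8. Hardt, M., and Rothblum, G. N. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS* (2010).
9. Impagliazzo, R., Lei, R., Pitassi, T., and Sorrell, J. Reproducibility in learning. *STOC* (2022).
10. Jayaram, R., and Woodruff, D. P. Perfect $L_p$ sampling in a data stream. *FOCS* (2018).
11. Kasiviswanathan, S. P., Lee, H. K., Nissim, K., Raskhodnikova, S., and Smith, A. What can we learn privately? *SIAM Journal on Computing 40* (2011), 793–826.
12. Kearns, M. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM 45* (1998), 983–1006.
13. Liu, P., and Zhou, D.-X. Generalization analysis of Transformers in distribution regression. arXiv:2606.29256.
14. Newman, I. Private vs. common random bits in communication complexity. *Information Processing Letters 39* (1991), 67–71.
15. Sanford, C., Hsu, D., and Telgarsky, M. Representational strengths and limitations of transformers. *NeurIPS* (2023).
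16. Schmüdgen, K. *The Moment Problem*. Springer, 2017.
17. Shi, Z., Yu, Z., and Zhou, D.-X. Learning theory of distribution regression with neural networks. arXiv:2307.03487.
18. Syed, A., Nambiar, A., and Siegel, J. W. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377.
19. Wagstaff, E., Fuchs, F. B., Engelcke, M., Osborne, M. A., and Posner, I. Universal approximation of functions on sets. *Journal of Machine Learning Research 23*, 151 (2022), 1–56.
20. Wang, P., Yang, S., Li, S., Wang, Z., and Li, P. Polynomial width is sufficient for set representation with high-dimensional features. arXiv:2307.04001.
21. Zaheer, M., Kottur, S., Ravanbakhsh, S., Póczos, B., Salakhutdinov, R., and Smola, A. J. Deep sets. *NeurIPS* (2017).
22. Zweig, A., and Bruna, J. A functional perspective on learning symmetric functions with neural networks. *ICML* (2021).
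23. Zweig, A., and Bruna, J. Exponential separations in symmetric neural networks. *NeurIPS* (2022).
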